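\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tgt}{\mathsf{target}}
\renewcommand\paragraph[1]{\smallskip\noindent\textbf{#1.}}

\title{How Far Must a Receding Horizon Look?\\
Undecidability and Exponential Bounds for MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online planners for the expected average reward of a Markov decision process (MDP) repeatedly play the first action of a plan that is optimal for $H$ steps. We study how large $H$ must be in finite MDPs with rational data. We prove that it is undecidable whether this strategy is optimal for all large $H$, and that the least sufficient horizon has no computable bound. This holds when only one state offers a choice, between two actions, and only the terminal reward is part of the input. Under the same restrictions, it is undecidable whether undiscounted value iteration converges. The MDPs that we construct are periodic, as they must be. On the positive side, we show that value iteration, with its linear drift removed, always approaches a periodic orbit geometrically, with a time constant at most exponential in the size of the MDP. An exponential horizon therefore suffices whenever value iteration converges. If instead all large horizons tolerate a planning error $\eta\le 1$, an additional factor $\log(2/\eta)$ suffices.
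\end{abstract}

\section{Introduction}

A standard way to control a large Markov decision process (MDP) is to plan over a receding horizon. The controller solves the $H$-step problem rooted at the current state, plays the first action of the solution, and starts again from the next state. Busatto-Gaston, Chakraborty and Raskin~\cite{BCR20} use this scheme to optimise the expected average reward. They solve the $H$-step problem by Monte Carlo tree search (MCTS), which they guide with logical specifications called symbolic advice.

A guarantee for such a controller has two parts. The search must find an action that is optimal for $H$ steps, and such actions must be optimal in the long run. The analysis in~\cite{BCR20} addresses the first part. For the second, it invokes a classical theorem~\cite[Theorem~9.4.5]{Put94}: every large enough horizon works if the MDP is \emph{strongly aperiodic}, that is, if every action has a chance of leaving the state unchanged. Other MDPs have to be modified first, by adding self-loops.

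This leaves two questions. How large is large enough? And can one tell whether the scheme works on an MDP as it is given? Periodicity is common in models. It appears, for example, when an agent on a grid has to move at every step. One might expect both questions to be easy for an explicitly given MDP, since its optimal average reward can be computed by linear programming. We show that the second question is undecidable, and we identify conditions under which the answer to the first is a single exponential.

\paragraph{Contributions} We consider finite MDPs with rational data. Call a horizon \emph{good} if the resulting controller achieves the optimal average reward, however ties are broken.

On the negative side, we prove that it is undecidable whether all large horizons are good, and that no computable function bounds the point from which they are (Theorem~\ref{thm:one}). This holds for fixed transitions and rewards, with the terminal reward as the only input. The MDP has \emph{a single state with a choice, between two actions}. It thus has only two deterministic memoryless strategies, and we know which one is better. What cannot be decided is whether a far-sighted planner selects it. Under the same restrictions, it is undecidable whether value iteration converges (Theorem~\ref{thm:conv}). With up to three choice states, we locate four natural questions about good horizons exactly in the arithmetical hierarchy (Theorem~\ref{thm:hier}). We also treat planners with small errors (Theorem~\ref{thm:margin}), and the optimality assumption on advice from~\cite{BCR20}, taken over all horizons (Proposition~\ref{prop:advice}).

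On the positive side, we give an effective geometric rate for the approach of value iteration to its periodic regime, with no assumption on periodicity or chain structure (Theorem~\ref{thm:rate}). It follows that a horizon $2^{\poly(|M|)}$ suffices for every MDP $M$ on which value iteration converges. A horizon $2^{\poly(|M|)}\log(2/\eta)$ suffices whenever all large horizons tolerate a planning error $\eta\le1$ (Corollary~\ref{cor:bounds}). Neither the exponential nor the dependence on $\eta$ can be removed.

\paragraph{Related works} The asymptotic study of undiscounted value iteration goes back to Brown~\cite{Bro65} and Lanery~\cite{Lan67}. Schweitzer and Federgruen established asymptotic periodicity and characterised the MDPs on which the iteration converges for \emph{every} terminal reward~\cite{SF77}. Theorem~\ref{thm:conv} rules out an effective characterisation for a \emph{given} terminal reward. They also proved that convergence is geometric whenever it occurs~\cite{SF79}. The new point in Theorem~\ref{thm:rate} is the bound on the constants, valid for all MDPs. Error bounds for receding horizons under ergodicity conditions appear in~\cite{HL90}, and~\cite{DDJ12} reviews sufficient conditions and counterexamples. Explicit sublinear rates for modified iterations, including the one obtained by adding self-loops, are given in~\cite{LR25,ZC25}.

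The work closest to our lower bounds is that of Balaji, Kiefer, Novotn\'y, P\'erez and Shirmohammadi~\cite{BKNPS19}. They simulate counter programs by value iteration, and prove that finding optimal actions for a horizon written in binary is EXPTIME-complete. The idea that value iteration can carry out a general computation is theirs. Their MDPs have many choice states, and they do not study the long-run reward of the actions found. We need only one binary choice, which also strengthens their hardness result, and we make the computation determine the average reward and the limit values. Several other questions on Markov chains and MDPs over unbounded time are known to be as hard as the Skolem or Positivity problems~\cite{AAOW15,PB20}. Reachability of a given vector by value iteration is studied in~\cite{VW25}, and our results do not settle that problem.

We borrow the numerical encoding of stacks from Siegelmann and Sontag~\cite{SS95}. Embedding a signed matrix as a perturbation of a uniform stochastic matrix goes back to Turakainen~\cite{Tur69}. Folding a network onto one neuron with delays appears in~\cite{SRVFY21}, with weights that vary in time. Our weights must be constant, which we achieve with a Sidon set in the style of~\cite{ET41}.

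\section{Preliminaries}

We write $x^+=\max(x,0)$, applied coordinatewise to vectors. The bracket $[\phi]$ is $1$ if $\phi$ holds and $0$ otherwise. The sup norm and its operator norm are denoted by $\|\cdot\|$. Distributions are row vectors, and value functions are column vectors.

\subsection{Markov decision processes and good horizons}

An MDP $M=(S,A,P,R,R_T)$ has finitely many states, each with a finite nonempty set of available actions. Playing $a$ in $s$ earns $R(s,a)$, and the next state is drawn from $P(s,a)$. The terminal reward is $R_T$. All numbers are rational, and $|M|$ is the length of the explicit binary description of $M$. A quantity is \emph{exponential} if it is at most $2^{q(|M|)}$ for a polynomial $q$ that does not depend on $M$.

A \emph{model} is an MDP without its terminal reward. A \emph{choice state} is a state with more than one action. In all our constructions, a choice state has exactly two actions, named $a$ and $b$.

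The optimal expected total rewards are given by value iteration:
\[
\Val^0=R_T,\qquad Q^{H}(s,a)=R(s,a)+P(s,a)\Val^{H-1},\qquad \Val^H(s)=\max_a Q^H(s,a).
\]
Let $g(s)$ be the optimal expected average reward from $s$. Some deterministic memoryless strategy achieves $g$ from every state~\cite{Put94}. We say that \emph{value iteration converges} if $\Val^H-Hg$ has a limit.

\begin{definition}[Good horizon]
Let $\eta\ge0$. A horizon $H\ge1$ is \emph{$\eta$-good} if every deterministic memoryless strategy $\sigma$ such that
\[
Q^H(s,\sigma(s))\ge\Val^H(s)-\eta\quad\text{for all }s\in S
\]
achieves $g$ from every state. It is \emph{good} if it is $0$-good, and \emph{bad} otherwise. The \emph{least sufficient horizon} $H^*$ is the least $H_0$ such that every $H\ge H_0$ is good, or $\infty$ if there is none.
\end{definition}

Whether a given $H$, written in binary, is good can be decided in exponential time. One runs value iteration exactly and evaluates every deterministic memoryless strategy.

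\begin{example}\label{ex:wait}
Let $o_0$ and $o_1$ form a deterministic cycle with reward $0$. In a third state $r$, action $a$ moves to $o_0$ with reward $0$, and action $b$ stays in $r$ with reward $-1$. The terminal reward is $2$ in $o_0$ and $0$ elsewhere. For even $H$, the best plan waits once and then leaves. The controller replans at every step, so it waits forever. All even horizons are therefore bad. Failures of this kind are classical.
\end{example}

\begin{remark}
Replace $R(s,a)$ by $R(s,a)+P(s,a)R_T-R_T(s)$, and then set the terminal reward to $0$. This subtracts $R_T(s)$ from each $Q^H(s,a)$ and preserves all average rewards. Our undecidability results thus also hold with zero terminal reward and fixed transitions, taking $R$ as the input.
\end{remark}

\subsection{Stack machines}

A \emph{machine} has finitely many control states, one of which is halting, and two stacks. Each stack holds an infinite binary word with finitely many ones. Every control state $q$ designates a stack $j(q)\in\{1,2\}$. For each non-halting $q$ and each bit $\sigma$ there is a \emph{rule} $e=(q,\sigma)$, used when $\sigma$ is on top of stack $j(q)$. The rule pops this bit, pushes a fixed finite word on each stack, and moves to a control state $\tgt(e)\ne q$. The initial control state is non-halting, and the input is the initial content of the stacks.

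These machines simulate Turing machines with polynomial overhead. The condition $\tgt(e)\neq q$ is met by recording the parity of the step in the control state. Each machine comes with a distinguished rule $e^*$. We use three standard facts.
\begin{description}
\item[(M1)] There is a machine whose halting problem is $\Sigma^0_1$-complete, and in which $e^*$ is the only rule leading to the halting state.
\item[(M2)] There is a machine for which using $e^*$ at least once is a $\Sigma^0_1$-complete property of the input, and using it infinitely often is $\Pi^0_2$-complete. (It enumerates a given recursively enumerable set, and uses $e^*$ once per element.)
\item[(M3)] Given a machine, an input and $t$ in binary, it is EXPTIME-hard to decide whether step $t$ uses $e^*$. (After accepting, let the machine use $e^*$ at every even step.)
\end{description}

\section{Value iteration with a single choice}\label{sec:core}

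In this section, we simulate a machine by value iteration in an MDP with one choice state. We pass through a network of rectifiers $x\mapsto x^+$, and then through a scalar recurrence with one rectifier. All constructions take polynomial time.

\begin{lemma}\label{lm:network}
From a machine one can compute a matrix $W\in\Q^{m\times m}$ with zero diagonal, a vector $\gamma\in\Q^m$ and an index $i^*$, and from its input a vector $x_0\in[0,5]^m$, with the following properties. Let $z_t=Wx_{t-1}+\gamma$ and $x_t=z_t^+$. For all $t\ge1$:
\begin{enumerate}
\item $x_t\in[0,5]^m$, and every entry of $z_t$ is either positive or at most $-1$;
\item $x_t\ne0$ if and only if the machine performs at least $t$ steps;
\item $x_t(i^*)=[\text{step $t$ exists and uses $e^*$}]$.
\end{enumerate}
If $e^*$ leads to the halting state, then column $i^*$ of $W$ is zero.
\end{lemma}

\begin{proof}
Encode a stack $\omega_1\omega_2\cdots$ by the rational number $c=\sum_{i\ge1}(2\omega_i+1)4^{-i}$. Then $c\in[\frac13,\frac12]$ if $\omega_1=0$, and $c\in[\frac56,1]$ if $\omega_1=1$. Hence
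\[
\omega_1=(12c-7)^+-(12c-8)^+ .
\]
Pushing or popping a known bit acts affinely on $c$.

The vector $x_t$ has a block of five coordinates for each rule. It has one more block for a dummy rule, which leads to the initial control state and counts as step $0$. Suppose that step $t$ uses $e$ and leaves stacks with codes $c_1,c_2$, and let $j=j(\tgt(e))$. We will ensure that block $e$ of $x_t$ is
\[
\bigl(1,\ c_1,\ c_2,\ (12c_j-7)^+,\ (12c_j-8)^+\bigr)
\]
and that all other blocks are zero. If there is no step $t$, we will have $x_t=0$. For $t=0$ this defines $x_0$.

For a non-halting $q$, let $(F,c_1,c_2,G,G')$ be the sum of the blocks of $x_{t-1}$ whose rules have target $q$. This sum is zero unless the current control state is $q$. The linear forms
\[
\chi_{(q,1)}=G-G',\qquad \chi_{(q,0)}=F-G+G'
\]
therefore satisfy $\chi_e=[\text{step $t$ uses $e$}]$. For $e=(q,\sigma)$, let $c'_1,c'_2$ be the affine functions of $c_1,c_2$ that describe the effect of $e$. With $j=j(\tgt(e))$, put
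\[
f_e(c_1,c_2)=(1,\ c'_1,\ c'_2,\ 12c'_j-7,\ 12c'_j-8).
\]
Choose $\Lambda\ge1+\|f_e(c_1,c_2)\|$ for all $e$ and all $(c_1,c_2)\in[0,1]^2$. Define block $e$ of $z_t$ as $f_e(c_1,c_2)$ with $\Lambda(\chi_e-1)$ added to every entry. All entries of the dummy block of $z_t$ are $-1$.

If $\chi_e=0$, all entries of block $e$ are at most $-1$. If $\chi_e=1$, its positive part is the required block, and none of its entries lies in $(-1,0]$. The three properties follow by induction, with $i^*$ the first coordinate of block $e^*$. Block $(q,\sigma)$ reads only blocks with target $q$. Thus no block reads itself, and a block with halting target is never read.
\end{proof}

An MDP with one binary choice computes only one maximum per iteration. We must therefore evaluate the $m$ rectifiers one after another, using coefficients that do not depend on time. To do so, we give each pair of coordinates its own delay.

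Index the coordinates by $0\le i<m$, and let
\[
L=4m^3,\qquad \pi_i=2mi^2+i+1\in[1,L/2],\qquad \pi^*=\pi_{i^*}.
\]
The sum $\pi_i+\pi_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$. The differences $\pi_i-\pi_j$ with $i\neq j$ are therefore nonzero and pairwise distinct. Define $k_1,\dots,k_{2L}$ by $k_{L+\pi_i-\pi_j}=W_{ij}$ for $i\ne j$, all other coefficients being zero.

Call an integer \emph{idle} if it is congruent to no $\pi_i$ modulo $L$. Let $\beta$ be an $L$-periodic rational sequence with $\beta_{\pi_i}=\gamma_i$, and with $\beta_n\le-1-5\sum_l|k_l|$ for idle $n$. For $n\le0$, set $y_n=x_0(i)$ if $n=\pi_i-L$, and $y_n=0$ otherwise. For $n\ge1$, set
\begin{equation}\label{eq:rec}
u_n=\beta_n+\sum_{l=1}^{2L}k_l\,y_{n-l},\qquad y_n=u_n^+ .
\end{equation}

\begin{lemma}\label{lm:serial}
Consider any network $(W,\gamma,x_0)$ with zero diagonal whose orbit stays in $[0,5]^m$. Then $u_{(t-1)L+\pi_i}=z_t(i)$ for all $t\ge1$ and all $i$, and $u_n\le-1$ for all idle $n\ge1$.
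\end{lemma}

\begin{proof}
We use induction on $n$. The earlier terms of $y$ lie in $[0,5]$, which settles the idle case. Let $n=(t-1)L+\pi_i$, and consider a delay $l=L+\pi_{i'}-\pi_{j'}$ with $i'\ne j'$. If $n-l$ is idle, this delay contributes nothing. Otherwise $\pi_i-\pi_j\equiv\pi_{i'}-\pi_{j'}\pmod L$ for some $j$. Both differences lie in $(-L/2,L/2)$, so they are equal, and $(i',j')=(i,j)$. Then $n-l=(t-2)L+\pi_j$, and the contribution is $W_{ij}x_{t-1}(j)$. Each $j\neq i$ arises exactly once, so $u_n=z_t(i)$.
\end{proof}

\paragraph{The core MDP} Let $d=4L$. Collect the recent outputs, the next biases and a clock modulo $L$ in the vector
\[
X_n=\bigl(y_n,\dots,y_{n-2L+1};\ \beta_{n+1},\dots,\beta_{n+L};\ [n\equiv0],\dots,[n\equiv L-1]\bigr)\in\Q^d .
\]
Then $\|X_n\|\le Z$, where $Z=6+\max_n|\beta_n|$ does not depend on the input. By~\eqref{eq:rec}, there is a row vector $\kappa$ such that $u_{n+1}=\kappa X_n$, so that $X_{n+1}(1)=(\kappa X_n)^+$. For $j\ge2$, we have $X_{n+1}(j)=C_jX_n$ for a fixed unit row vector $C_j$.

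For a row vector $\ell\in\Q^d$ with $\|\ell\|_1<1/(d+1)$, define a distribution with full support on $\{0,\dots,d\}$ by
\[
D(\ell)(j)=\frac1{d+1}+\ell_j\quad(j\ge1),\qquad D(\ell)(0)=\frac1{d+1}-\sum_{j=1}^d\ell_j .
\]
Choose rationals $\rho>0$ and $\lambda>0$ with $\lambda\max(1,\|\kappa\|_1)<1/(d+1)$. We may later take them smaller, in a way that depends only on the machine.

The \emph{core} $N$ has states $0,\dots,d$, and all its rewards are zero. State $0$ moves according to $D(0)$, and each state $j\ge2$ according to $D(\lambda C_j)$. State $1$ is the choice state, with $P(1,a)=D(0)$ and $P(1,b)=D(\lambda\kappa)$. The terminal reward is $v_0(0)=0$ and $v_0(j)=\rho X_0(j)$ for $j\geq1$. The input and the sequence $\beta$ enter only through $v_0$. We write $v_n$ for $\Val^n$ in $N$.

\begin{lemma}\label{lm:core}
For all $n\ge0$, all $j\geq 1$ and all $\ell$ as above, we have $\|v_n\|\le\rho Z$ and
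\begin{align}
v_n(j)&=v_n(0)+\rho\lambda^nX_n(j),\label{eq:diff}\\
D(\ell)v_n&=v_{n+1}(0)+\rho\lambda^n\,\ell X_n,\label{eq:read}\\
v_{n+1}(0)&=\frac{\rho}{d+1}\sum_{i=0}^n\lambda^i\sum_{j=1}^dX_i(j).\label{eq:sum}
\end{align}
In particular, $Q^n(1,b)-Q^n(1,a)=\rho\lambda^nu_n$ for $n\ge1$, and all entries of $v_n$ tend to a common limit $\mu$.
\end{lemma}

\begin{proof}
The norm bound holds for $v_0$, and averages and maxima preserve it. Equation~\eqref{eq:diff} holds for $n=0$. If it holds for $n$, then~\eqref{eq:read} follows from
\[
D(\ell)v_n=D(0)v_n+\sum_j\ell_j\bigl(v_n(j)-v_n(0)\bigr).
\]
Applying~\eqref{eq:read} to each transition of $N$ gives~\eqref{eq:diff} for $n+1$, as well as the difference between the two actions. Finally, $v_{n+1}(0)$ is the uniform average of $v_n$, so~\eqref{eq:sum} follows from~\eqref{eq:diff} by induction.
\end{proof}

\section{Undecidability of the receding horizon approach}

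The core performs a computation, but every strategy in it has average reward $0$, and value iteration on it converges. In this section, we make the computation affect the long-run behaviour.

\subsection{One choice state}

\begin{theorem}\label{thm:one}
There is a model with one choice state, from which always playing $a$ and always playing $b$ give average rewards $0$ and $-1$, with the following properties.
\begin{enumerate}
\item Given a terminal reward, it is undecidable whether $H^*<\infty$.
\item No computable function of the terminal reward bounds $H^*$ whenever $H^*$ is finite.
\end{enumerate}
Moreover, given an MDP with one binary choice state and a horizon in binary, it is EXPTIME-complete to decide whether this horizon is good. All three statements hold for instances whose optimal action is unique at every horizon.
\end{theorem}

The idea is to make the core bipartite, and to let $b$ pay a fee for a chance of changing parity. At even horizons the change repays the fee exactly, so the computation in the core decides which action is better. A controller that always plays $b$ pays the fee forever.

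\begin{proof}
We first free some probability mass at state $1$ without disturbing the computation. Let $\varphi(s)$ be the expectation of $2^{-T}$, where $T\geq0$ is the time at which $N$ first visits state $1$ when started in $s$. Then $0<\varphi\le1$, and $\varphi$ is the unique solution of
\[
\varphi(1)=1,\qquad \varphi(s)=\tfrac12P(s)\varphi\quad(s\ne1).
\]
In particular, it is rational. For each state $s$ and each of its actions $\alpha$, put
\[
\tilde P(s,\alpha)(s')=\frac{P(s,\alpha)(s')\,\varphi(s')}{2\varphi(s)},\qquad \tilde v_n(s)=\frac{2^{-n}v_n(s)}{\varphi(s)} .
\]
Then
\begin{equation}\label{eq:tilde}
\tilde P(s,\alpha)\tilde v_n=\frac{2^{-n-1}}{\varphi(s)}\,P(s,\alpha)v_n .
\end{equation}
The rows of $\tilde P$ sum to $1$, except those of $(1,a)$ and $(1,b)$. These lack masses $f_a,f_b\in[\frac12,1)$. Take $\rho Z\le\min\varphi$, so that $\|\tilde v_n\|\le1$.

The new MDP has two states $s$ and $\bar s$ for each $s\in\{0,\dots,d,o\}$, where $o$ is a new symbol. Each $\bar s$ moves to $s$, and $o$ moves to $\bar o$. From $s\neq o$, action $\alpha$ moves to $\bar s'$ with probability $\tilde P(s,\alpha)(s')$. In state $1$, action $a$ sends its missing mass to $\bar o$, while action $b$ keeps its missing mass in state $1$. The only nonzero reward is $R(1,b)=-f_b$. With $\tilde v_n(o)=0$, the terminal rewards are $R_T(s)=\tilde v_0(s)$ and $R_T(\bar s)=1$.

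We claim that for all $n\ge0$ and all $s$,
\[
\Val^{2n}(s)=\Val^{2n+1}(\bar s)=\tilde v_n(s),\qquad \Val^{2n}(\bar s)=\Val^{2n+1}(s)=1 .
\]
We use induction on the horizon. Outside state $1$, the step is immediate from the definitions and~\eqref{eq:tilde}. In state $1$, at an odd horizon,
\[
Q^{2n+1}(1,a)=1,\qquad Q^{2n+1}(1,b)=-f_b+(1-f_b)+f_b\tilde v_n(1)\le1-f_b .
\]
At an even horizon,
\[
Q^{2n+2}(1,a)=\tilde P(1,a)\tilde v_n,\qquad Q^{2n+2}(1,b)=-f_b+f_b+\tilde P(1,b)\tilde v_n .
\]
By~\eqref{eq:tilde}, the larger of these two numbers is $\tilde v_{n+1}(1)$. This proves the claim. With Lemma~\ref{lm:core}, it also gives
\[
Q^{2n}(1,b)-Q^{2n}(1,a)=\rho(\lambda/2)^nu_n\qquad(n\geq 1).
\]
By Lemmas~\ref{lm:network} and~\ref{lm:serial}, $u_n$ is never zero, so the optimal action is always unique.

Always playing $a$ gives average reward $0$, which is optimal. Under $b$, the states other than $o$ and $\bar o$ form a closed irreducible class, so the average reward there is a negative rational. It does not depend on the input, and we scale $R$ and $R_T$ to make it $-1$. Thus $H$ is bad if and only if $H=2n$ and $u_n>0$.

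By Lemmas~\ref{lm:network} and~\ref{lm:serial}, some $n\in((t-1)L,tL]$ has $u_n>0$ if and only if the machine performs at least $t$ steps. Take the machine of (M1). If it does not halt, then $H^*=\infty$. If it halts after $t$ steps, then
\[
2(t-1)L<H^*\le2tL+1 .
\]
This proves the first statement. A computable bound on $H^*$ would bound halting times, which proves the second. Finally, for any machine, the horizon $2((t-1)L+\pi^*)$ is bad if and only if step $t$ uses $e^*$. Hardness for EXPTIME follows from (M3), as this class is closed under complement.
\end{proof}

\begin{theorem}\label{thm:conv}
Deciding whether value iteration converges on a given MDP is $\Pi^0_1$-complete. Hardness holds for a fixed model with one binary choice state and zero rewards, which is irreducible under both actions, with the terminal reward as input.
\end{theorem}

\begin{proof}
We run two computations, one on each parity, whose limits differ exactly when the machine halts. Take the machine of (M1). If it halts after $t$ steps, let $n^*=(t-1)L+\pi^*$. Otherwise let $n^*=\infty$.

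Obtain $\beta'$ from $\beta$ by adding $\frac12$ on the residue $\pi^*$ and subtracting $\frac12$ on the idle residue $0$. In the network, this raises $\gamma_{i^*}$ by $\frac12$. Column $i^*$ of $W$ is zero, and negative entries of $z_t$ are at most $-1$. So the only change in the orbit is that coordinate $i^*$ takes the value $\frac32$ instead of $1$ at the halting step. By Lemma~\ref{lm:serial}, the new outputs are
\[
y'_n=y_n+\tfrac12[n=n^*].
\]
Let $X'_n$, $v'_n$ and $\mu'$ be the corresponding quantities. They belong to the same model $N$, with another terminal reward, and $\|X'_n\|\leq Z$. The sequences $\beta$ and $\beta'$ have the same sum over a period. Hence~\eqref{eq:sum} gives
\begin{equation}\label{eq:twin}
v'_{n+1}(0)=v_{n+1}(0)\ \text{ for }n<n^*,\qquad
\mu'-\mu\ge\frac{\rho\lambda^{n^*}}{2(d+1)}\ \text{ if }n^*<\infty .
\end{equation}
In particular, $\mu'=\mu$ if and only if the machine does not halt.

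Let $\bar N$ have states $s$ and $\bar s$ for $0\le s\le d$, and zero rewards. From $s$, action $\alpha$ moves to $\bar s'$ with probability $P(s,\alpha)(s')$, and $\bar s$ moves to $s$. Put $R_T(s)=v_0(s)$ and $R_T(\bar s)=v'_0(s)$. By induction,
\begin{equation}\label{eq:double}
\Val^{2n}(s)=\Val^{2n+1}(\bar s)=v_n(s),\qquad \Val^{2n}(\bar s)=v'_n(s),\qquad \Val^{2n+1}(s)=v'_{n+1}(s).
\end{equation}
Since $g=0$, value iteration converges if and only if $\mu=\mu'$. This proves hardness.

For membership we use Theorem~\ref{thm:rate}, whose proof is independent of this section. With the computable number $\tau$ of that theorem, value iteration converges if and only if $\|\Val^{H+1}-\Val^H-g\|\le2\tau2^{-H/\tau}$ for all $H$.
\end{proof}

One choice state is the least possible in both theorems. In a Markov chain every horizon is good, and convergence can be decided by linear algebra.

\subsection{Additional choice states}

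Further choice states let us read the computation without influencing it. We use two devices.

\paragraph{Reading a sign} Let $\theta$ be a row vector such that $|\theta X_n|\ge1$ for all $n$. Choose a rational $\varepsilon>0$ with $\varepsilon\|\theta\|_1<1/(d+1)$, take $\lambda<\varepsilon/Z$ and $\rho\le1/(4Z)$, and let $\nu=D(-\varepsilon\theta)$. Equation~\eqref{eq:read} at $n$ and equation~\eqref{eq:diff} at $n+1$ give
\begin{equation}\label{eq:sign}
\nu v_{n+1}-\nu v_n=\rho\lambda^n\Bigl(\varepsilon\,\theta X_n+\lambda\sum_{j\geq1}\nu(j)X_{n+1}(j)\Bigr).
\end{equation}
This difference has the sign of $\theta X_n$. Constants are linear forms in $X_n$, because the clock coordinates sum to $1$. We can therefore define $\theta^*$ by
\[
\theta^*X_n=2y_n-11+10\,[n\equiv\pi^*\bmod L].
\]
This number equals $1$ for $n$ in the set $E=\{(t-1)L+\pi^*\mid\text{step $t$ uses $e^*$}\}$, and it is at most $-1$ for all other $n\geq0$.

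\paragraph{Waiting states} We attach to an MDP with zero rewards a new state $r$, as in Example~\ref{ex:wait}. Action $b$ stays in $r$ with reward $-1$, and action $a$ leaves $r$ for good with reward $0$. After adding such \emph{waiting states}, a deterministic memoryless strategy is optimal for the average reward if and only if it plays $a$ in all of them.

\begin{lemma}\label{lm:wait}
Let $r$ be a waiting state with $R_T(r)\in\{0,\frac32\}$. Suppose that $Q^H(r,a)=[H\equiv i\bmod2]+\epsilon_H$ with $|\epsilon_H|\le\frac14$ for all $H\ge1$. Let $\delta_H=Q^H(r,a)-Q^H(r,b)$.
\begin{enumerate}
\item If $H\equiv i$, then $\delta_H\ge\frac14$.
\item If $H\not\equiv i$ and $H\ge2$, then $\delta_H=\epsilon_H-\epsilon_{H-1}$.
\item If $1\not\equiv i$, then $\delta_1>0$ for $R_T(r)=0$, and $\delta_1<0$ for $R_T(r)=\frac32$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, $\Val^H(r)\le\frac32$, so $Q^H(r,b)\le\frac12$. This gives the first item. In the second case, the first item yields $\Val^{H-1}(r)=1+\epsilon_{H-1}$, so $Q^H(r,b)=\epsilon_{H-1}$. In the third case, $\delta_1=\epsilon_1+1-R_T(r)$.
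\end{proof}

\begin{theorem}\label{thm:hier}
The following properties of an MDP are complete for the indicated classes.
\begin{center}
\begin{tabular}{ll@{\qquad\qquad}ll}
some horizon is good & $\Sigma^0_1$ & all large horizons are good & $\Sigma^0_2$\\
all horizons are good & $\Pi^0_1$ & infinitely many horizons are good & $\Pi^0_2$
\end{tabular}
\end{center}
In each case, hardness holds for a fixed model with three binary choice states, with the terminal reward as input.
\end{theorem}

\begin{proof}
Membership holds because goodness of a given horizon is decidable. For hardness, take the core of the machine of (M2). Add the cycle $o_0,o_1$ of Example~\ref{ex:wait}, with terminal rewards $2$ and $0$, and two waiting states $r_0,r_1$. From $r_i$, action $a$ moves to $o_i$ with probability $\frac12$, and otherwise enters the core according to $\nu$. Then
\[
Q^H(r_i,a)=[H-1\equiv i\bmod2]+\tfrac12\nu v_{H-1}.
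\]
For each $H\ge2$, the first item of Lemma~\ref{lm:wait} applies to one waiting state and the second item to the other. By~\eqref{eq:sign}, $H$ is good if and only if $\theta X_{H-2}>0$.

With $\theta=\theta^*$ and $R_T(r_i)=\frac32$, the set of good horizons is exactly $E+2$. With $\theta=-\theta^*$ and $R_T(r_i)=0$, the set of bad horizons is exactly $E+2$. The four claims follow from (M2).
\end{proof}

So far, the decisive differences between actions have tended to zero as $H$ grows. A sampling-based planner would need a positive margin. The existence of such a margin does not restore decidability.

\begin{theorem}\label{thm:margin}
There are a model with two binary choice states and a computable family of terminal rewards, each of which satisfies one of the following:
\begin{enumerate}
\item every odd horizon $H\ge3$ is bad;
\item for some $\eta>0$, all large horizons are $\eta$-good.
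\end{enumerate}
It is undecidable which case holds. In the second case $H^*$ has no computable bound, and $\eta$ can be chosen so that $H^*=\Omega(\log(1/\eta))$.
\end{theorem}

\begin{proof}
Take $\bar N$ from the proof of Theorem~\ref{thm:conv}, and add $1$ to the terminal reward of every unbarred state. This replaces $v_n$ by $v_n+1$ in~\eqref{eq:double}. Let $\theta$ be minus the sum of the clock coordinates, so that $\theta X_n=\theta X'_n=-1$. Add a waiting state $r$ with terminal reward $0$, from which $a$ moves to $\bar s$ with probability $\nu(s)$. Then
\[
Q^{2n+1}(r,a)=\nu v'_n,\qquad Q^{2n+2}(r,a)=1+\nu v_n .
\]
By Lemma~\ref{lm:wait}, $\delta_H\ge\frac14$ for even $H$, and $\delta_{2n+1}=\nu v'_n-\nu v_{n-1}$ for $n\ge1$.

For $1\le n<n^*$, equations~\eqref{eq:read} and~\eqref{eq:twin} give $\nu v'_n=\nu v_n$. By~\eqref{eq:sign} we get $\delta_{2n+1}<0$, so the horizon $2n+1$ is bad. If the machine does not halt, we are thus in the first case. If it halts, then $\delta_{2n+1}\to\mu'-\mu>0$, and we are in the second case with $\eta=\frac12\min(\frac14,\mu'-\mu)$. Moreover $H^*\ge n^*$, which has no computable bound, and $\log(1/\eta)=O(n^*)$ by~\eqref{eq:twin}.
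\end{proof}

\subsection{The optimality assumption on advice}

In~\cite{BCR20}, a selection advice restricts the paths that the search may explore. It is required to satisfy the \emph{optimality assumption} for the horizon $H$: from every state, some strategy that is optimal for $H$ steps follows the advice. To let the horizon grow freely, one would like to establish this assumption for all horizons at once. Strong aperiodicity does not help here.

\begin{proposition}\label{prop:advice}
There is a strongly aperiodic model with two binary choice states, one of them called $r$, for which the following is undecidable. Given a terminal reward, does the advice ``never play $b$ in $r$'' satisfy the optimality assumption for all horizons? The same holds with ``all large horizons''.
\end{proposition}

\begin{proof}
Add a state $r$, with zero rewards, to the core of the machine of (M1). Both actions stay in $r$ with probability $\frac12$. Otherwise, $a$ enters the core according to $D(0)$, and $b$ according to $D(\varepsilon\theta^*)$. By~\eqref{eq:read},
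\[
Q^{n+1}(r,b)-Q^{n+1}(r,a)=\tfrac12\rho\lambda^n\varepsilon\,\theta^*X_n .
\]
If the machine does not halt, then $E=\emptyset$ and $a$ is always optimal in $r$. Otherwise, let $n\in E$ and $H>n$. Starting from $r$, every strategy is still in $r$ with positive probability when $n+1$ steps remain. An optimal strategy must then play $b$, so the assumption fails for $H$.
\end{proof}

\section{Exponential bounds on the horizon}

The constructions for Theorems~\ref{thm:one} to~\ref{thm:margin} use periodicity and very small differences between values. We now show that uncomputably large horizons require both.

\begin{theorem}\label{thm:rate}
There is a polynomial $q$ with the following property. For every MDP $M$, there are an integer $1\leq p\le2^{|S|}$ and a $p$-periodic sequence of vectors $(w^*_H)$ such that, with $\tau=2^{q(|M|)}$,
\[
\|\Val^H-Hg-w^*_H\|\le\tau\,2^{-H/\tau}\qquad\text{for all }H\ge0 .
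\]
If $M$ is strongly aperiodic, one can take $p=1$.
\end{theorem}

We first remove the drift. For a vector $h$, put
\[
\Gamma(s,a)=g(s)-P(s,a)g,\qquad \Delta(s,a)=g(s)+h(s)-R(s,a)-P(s,a)h .
\]
We use the multichain optimality equations~\cite[Sections~9.1 and~9.2]{Put94}. There is a deterministic memoryless strategy with gain $g$ whose bias $h$ satisfies the following: $\Gamma\ge0$; $\Delta(s,a)\ge0$ whenever $\Gamma(s,a)=0$; and every state has an action with $\Gamma=\Delta=0$.

The gain and bias of a deterministic memoryless strategy are determined by a linear system, so they have polynomial bit size. Adding $cg$ to $h$ adds $c\Gamma$ to $\Delta$. With a suitable $c$ of polynomial bit size, we may therefore assume that $\Delta\ge0$ everywhere.

Let $w_t=\Val^t-tg-h$ and $B=\|w_0\|$. Then
\begin{equation}\label{eq:w}
Q^{t+1}(s,a)-(t+1)g(s)-h(s)=P(s,a)w_t-\Delta(s,a)-t\,\Gamma(s,a),
\end{equation}
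and $w_{t+1}(s)$ is the maximum of this expression over $a$. It follows that $\|w_t\|\le B$ for all $t$. Let $\delta$ be the least number among $1$ and the positive values of $\Gamma$ and $\Delta$, and let $t_0=\lfloor(2B+1)/\delta\rfloor+1$. The numbers $B$, $1/\delta$ and $t_0$ are exponential. For $t\ge t_0$, every action with $\Gamma>0$ falls short of the maximum in~\eqref{eq:w} by more than $1$. Hence
\[
w_{t+1}=Tw_t\quad(t\ge t_0),\qquad\text{where}\quad (Tw)(s)=\max_{a:\ \Gamma(s,a)=0}\bigl(P(s,a)w-\Delta(s,a)\bigr).
\]
The map $T$ is nonexpansive, but in general it is not a contraction. The main step is the following lemma, proved in Appendix~\ref{app:halving}.

\begin{lemma}\label{lm:halving}
There are a positive integer $p\le2^{|S|}$, equal to $1$ if $M$ is strongly aperiodic, and an exponential integer $\tau_0$, such that the numbers
\[
\zeta_t=\sup_{k\ge0}\|w_{t+kp}-w_t\|
\]
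satisfy $\zeta_{t+\tau_0}\le\zeta_t/2$ for all $t\ge t_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We have $\zeta_t\le2B$ for all $t$, and $\zeta_t$ is nonincreasing from $t_0$ on because $T$ is nonexpansive. By Lemma~\ref{lm:halving}, $\zeta_t\le\tau2^{-t/\tau}$ for all $t\geq0$, as soon as $\tau\ge\max(8B,t_0,\tau_0)$. Each sequence $(w_{t+kp})_k$ is thus a Cauchy sequence, whose limit is within $\zeta_t$ of $w_t$. Define $w^*_t$ as this limit plus $h$.
\end{proof}

\begin{corollary}\label{cor:bounds}
Let $M$ be an MDP, and let $0<\eta\le1$.
\begin{enumerate}
\item If value iteration converges, and in particular if $M$ is strongly aperiodic, then every $H\ge2^{\poly(|M|)}$ is $2^{-\poly(|M|)}$-good. For such MDPs, $H^*$ can be computed in exponential time.
\item If all large horizons are $\eta$-good, then $H^*\le2^{\poly(|M|)}\log(2/\eta)$.
\item If some horizon is $\eta$-good, then some horizon $H\le2^{\poly(|M|)}\log(2/\eta)$ is good.
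\end{enumerate}
\end{corollary}

\begin{proof}
For the first item, let $H>t_0$, and let $\sigma$ select actions within $\eta'\le1$ of the optimum at horizon $H$. These actions have $\Gamma=0$, so the transition matrix $P_\sigma$ satisfies $P_\sigma g=g$. Let $P^*_\sigma$ be the Ces\`aro limit of its powers, and let $R_\sigma$ be the reward vector of $\sigma$. From $R_\sigma\ge\Val^H-P_\sigma\Val^{H-1}-\eta'$, we get that the average reward of $\sigma$ is
\[
P^*_\sigma R_\sigma\ \ge\ P^*_\sigma(\Val^H-\Val^{H-1})-\eta'\ \ge\ g-\|w_H-w_{H-1}\|-\eta' .
\]
If value iteration converges, then $w^*$ is constant, so $\|w_H-w_{H-1}\|\le2\tau2^{-(H-1)/\tau}$. Average rewards of deterministic memoryless strategies have polynomial bit size, so a nonzero loss is at least $2^{-\poly(|M|)}$. The loss is therefore zero once $H$ and $1/\eta'$ exceed a suitable exponential bound. To compute $H^*$, test every horizon up to that bound.

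For the other items, let $H_\eta=1+\lceil\tau\log_2(4\tau/\eta)\rceil$. Suppose that $H,H'\ge H_\eta$ are congruent modulo $p$. Then $\|w_{H-1}-w_{H'-1}\|\le\eta/2$. By~\eqref{eq:w}, an action that is optimal at horizon $H'$ is within $\eta$ of the optimum at horizon $H$. So if $H$ is $\eta$-good, then $H'$ is good. This gives $H^*\le H_\eta$ in the second item, and a good horizon below $H_\eta+p$ in the third.
\end{proof}

Theorem~\ref{thm:margin} shows that the dependence on $\eta$ cannot be dropped. The exponential cannot be dropped either, for a simple reason.

\begin{example}
Let $s'$ be absorbing with reward $1$. In state $s$, action $b$ stays in $s$ with reward $0$. Action $a$ has reward $-2^k$, and it moves to $s'$ with probability $\frac12$ and stays in $s$ otherwise. Terminal rewards are zero. This MDP is strongly aperiodic and has size $O(k)$. For $H\le2^k$ the only optimal action in $s$ is $b$, so $H^*>2^k$.
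\end{example}

\section{Conclusion and future works}

We have studied when planning over a finite horizon yields the optimal average reward. On an unrestricted finite MDP, one cannot decide whether all large horizons do, nor bound the least sufficient one, even with a single binary choice. Convergence of value iteration gives an exponential bound, but this condition is itself undecidable. A known tolerance to planning errors also gives an exponential bound. These results explain the role of the aperiodicity transformation in the framework of~\cite{BCR20}: it guarantees an exponential horizon, and no algorithm can recognise exactly the MDPs for which it may be omitted.

We have not tried to minimise the number of states, and it would be interesting to know how few states make these problems undecidable. The model of Theorem~\ref{thm:one} has two recurrent classes under action $b$. We do not know whether finiteness of $H^*$ remains undecidable when every strategy induces an irreducible chain. Finally, one may look for natural forms of symbolic advice under which a polynomial horizon is sufficient.

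\appendix

\section{Convergence to the periodic regime}\label{app:halving}

In this appendix, we prove Lemma~\ref{lm:halving}. Its notation is independent of Section~\ref{sec:core}. We keep only the state-action pairs with $\Gamma=0$, and we call such a pair \emph{free} if $\Delta=0$.

An \emph{end component} is a nonempty set of pairs whose successors all lie among its own states, and whose transition graph is strongly connected. A pair is \emph{internal} if it belongs to an end component made of free pairs, and \emph{external} otherwise. Let $S_0$ be the set of states that have an internal action. It is nonempty, since every state has a free action.

For $i\geq t_0$, an \emph{optimal play for $w_i$} starts in any state and lasts $i-t_0$ steps. At step $j=0,1,\dots$, it uses an action that attains the maximum in $Tw_{i-j-1}$.

\begin{lemma}\label{lm:external}
The expected number of external pairs used in an optimal play for $w_i$ has an exponential bound that does not depend on $i$.
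\end{lemma}

\begin{proof}
The value $w_i(s)$ is the expectation of $w_{t_0}$ at the last state of the play, minus the expected sum of $\Delta$ along it. The expected number of non-free steps is therefore at most $2B/\delta$.

Next, consider the following linear system in $\psi\in\Q^S$:
\[
\psi(s)-P(s,a)\psi\ \ge\ [(s,a)\text{ is external}]\qquad\text{for all free }(s,a).
\]
Suppose that it is infeasible. By Farkas' lemma, there are weights $f(s,a)\ge0$ on the free pairs, positive on some external pair, such that
\[
\sum_af(s',a)=\sum_{s,a}f(s,a)P(s,a)(s')\qquad\text{for all }s' .
\]
Choose actions in proportion to $f$. This defines a Markov chain on the states of positive weight, with a stationary measure of full support. All its states are recurrent, so every pair of positive weight is internal. This is a contradiction.

The system thus has a solution $\psi$ of polynomial bit size. Summing the expected decreases of $\psi$ along the play bounds the expected number of free external steps by $2\|\psi\|(1+2B/\delta)$.
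\end{proof}

Let $U$ be the stochastic matrix on $S_0$ obtained by choosing uniformly among the internal actions. Its classes are the maximal end components of free pairs, and they are all closed. Let $p$ be the least common multiple of their periods. These periods sum to at most $|S|$, so $p\le2^{|S|}$. If $M$ is strongly aperiodic, then $p=1$.

Let $\Pi=\lim_kU^{kp}$. This is a projection onto the vectors that are constant on each cyclic class of $U$. If $x$ is such a vector, then so is $Ux$, and $U^px=x$. All successors of an internal pair lie in the next cyclic class, so such an $x$ also satisfies
\begin{equation}\label{eq:internal}
P(s,a)x=(Ux)(s)\qquad\text{for every internal pair }(s,a).
\end{equation}

Let $n=|S|$, and let $\upsilon$ be the least positive entry of $U$. In a class of period $p'$, the restriction of $U^{p'}$ to a cyclic class is primitive. By Wielandt's bound, its $n^2$-th power is positive, and the entries of that power are at least $\upsilon^{n^3}$. Doeblin's estimate then gives
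\[
\|U^k(I-\Pi)\|\le2\bigl(1-\upsilon^{n^3}\bigr)^{\lfloor k/n^3\rfloor}.
\]
Moreover, $U$ has a stationary distribution $\nu$ with full support and polynomial bit size. We can therefore fix an exponential integer $K\ge p$ that exceeds the bound of Lemma~\ref{lm:external} and satisfies
\[
\min_{s\in S_0}\nu(s)\ge1/K,\qquad \|U^k(I-\Pi)\|\le K/k\quad\text{for all }k\ge1 .
\]

\begin{proof}[Proof of Lemma~\ref{lm:halving}]
Fix $t\ge t_0$, and write $\zeta=\zeta_t$. Recall that $\zeta_i\le\zeta$ for all $i\ge t$. Let $x_i$ be the restriction of $w_i$ to $S_0$, and put
\[
\varepsilon=\frac1{62K},\qquad \ell=\frac{2K^2}{\varepsilon}.
\]
We will find a time window in which $x_i$ is almost periodic, and then show that it remains so forever.

\paragraph{Step 1: the states of $S_0$ control the others} For $i\ge t+\ell$ and every nonnegative multiple $j$ of $p$, we claim that
\begin{equation}\label{eq:transfer}
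\|w_{i+j}-w_i\|\le\max_{i-\ell\le i'\le i}\|x_{i'+j}-x_{i'}\|+\varepsilon\zeta .
\end{equation}
Follow an optimal play for $w_{i+j}$ from $s$. Stop it at its first visit to $S_0$, or after $\ell$ steps if that comes first. Let $\vartheta$ be the stopping time and $s_\vartheta$ the state reached. The same actions are available in the recursion for $w_i$, so
\[
w_{i+j}(s)-w_i(s)\le\mathbb E\bigl[w_{i+j-\vartheta}(s_\vartheta)-w_{i-\vartheta}(s_\vartheta)\bigr].
\]
If $s_\vartheta\notin S_0$, the play has used $\ell$ external pairs. This has probability at most $K/\ell\le\varepsilon$, and the difference is then at most $\zeta$. This bounds $w_{i+j}(s)-w_i(s)$ as required. An optimal play for $w_i$ bounds the opposite difference in the same way.

\paragraph{Step 2: an almost periodic window} Internal actions are free, so $x_{i+1}=Ux_i+\xi_i$ with $\xi_i\ge0$. For every $k$,
\[
\sum_{i=t}^{t+kp-1}\nu\xi_i=\nu(x_{t+kp}-x_t)\le\zeta .
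\]
Hence $\sum_{i\ge t}\|\xi_i\|\le K\zeta$. Among the first $K/\varepsilon$ consecutive windows of length $3\ell$ starting at $t$, there is thus a window $[t_1,t_1+3\ell)$ over which the sum of the $\|\xi_i\|$ is at most $\varepsilon\zeta$.

For every $k$, the vector $x_{t_1+kp}$ is within $K\zeta$ of $U^{kp}x_{t_1}$ and within $\zeta$ of $x_{t_1}$. Letting $k$ grow gives $\|(I-\Pi)x_{t_1}\|\le2K\zeta$. Define the $p$-periodic sequence $\hat x_i=U^{i-t_1}\Pi x_{t_1}$ for $i\ge t_1$. Since $I-\Pi$ is a projection, we obtain
\begin{equation}\label{eq:window}
\|x_i-\hat x_i\|\le\varepsilon\zeta+\frac K\ell\cdot2K\zeta=2\varepsilon\zeta\qquad\text{for }t_1+\ell\le i\le t_1+3\ell .
\end{equation}
Let $t_2=t_1+2\ell$. As $p\le\ell$, inequalities~\eqref{eq:transfer} and~\eqref{eq:window} give $\|w_{t_2+p}-w_{t_2}\|\le5\varepsilon\zeta$.

\paragraph{Step 3: errors accumulate only on external pairs} Define a $p$-periodic sequence $(\hat w_i)_{i\ge t_2}$ as follows. For $t_2\le i<t_2+p$, the vector $\hat w_i$ equals $\hat x_i$ on $S_0$ and $w_i$ elsewhere. By Step~2, $\|\hat w_i-w_i\|\le5\varepsilon\zeta$ for $t_2\le i\le t_2+p$. Nonexpansiveness and periodicity then give $\|T\hat w_i-\hat w_{i+1}\|\le10\varepsilon\zeta$ for all $i\ge t_2$. On internal pairs there is no error, by~\eqref{eq:internal}. Thus, for all pairs and all $i\ge t_2$,
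\[
P(s,a)\hat w_i-\Delta(s,a)\le\hat w_{i+1}(s)+10\varepsilon\zeta\,[(s,a)\text{ is external}].
\]
Sum this inequality along the first $i-t_2$ steps of an optimal play for $w_i$. By Lemma~\ref{lm:external},
\[
w_i\le\hat w_i+5\varepsilon\zeta+10K\varepsilon\zeta\qquad\text{for all }i\ge t_2 .
\]
On $S_0$ we also have the lower bound $x_i\ge U^{i-t_2}x_{t_2}\ge\hat x_i-2\varepsilon\zeta$. Therefore $\|x_i-\hat x_i\|\le15K\varepsilon\zeta$ for all $i\ge t_2$.

Since $\hat x$ is $p$-periodic, a last application of~\eqref{eq:transfer} yields
\[
\zeta_{t_2+\ell}\le30K\varepsilon\zeta+\varepsilon\zeta\le\zeta/2 .
\]
We have $t_2+\ell=t_1+3\ell\le t+3\ell K/\varepsilon$. The lemma therefore holds with $\tau_0=3\ell K/\varepsilon=O(K^5)$.
\end{proof}

\end{document}
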